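# The Price of Exceptions in Discriminative Feature Feedback and General Interactive Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bar Oz, Lechner and Sabato (2025) used secret sharing to show that in Discriminative Feature Feedback (DFF), the realizable dimension does not determine the optimal mistake bound with $k$ exception rounds. They asked which properties of an interactive learning problem do. We answer this question for the leading term in $k$. To every access structure, in the sense of secret sharing, we attach a realizable dimension. For every protocol with finitely many responses and arbitrary feedback, and for every teacher class, the optimal deterministic mistake bound is $(\rho+o(1))k$, where $\rho$ is the largest fractional threshold of an access structure of infinite dimension. For DFF with a finite history, where the set of responses grows, the same formula holds after an infimum over an episode length. Dimensions of the same kind give the exact asymptotic regret per round of randomized algorithms against adaptive adversaries, and so characterize the existence of no-regret algorithms. The main tool is an online tiling lemma for games with finitely many moves.

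## 1 Introduction

This work concerns the robustness of learning protocols whose feedback is richer than a label. A central example is *Discriminative Feature Feedback* (Dasgupta et al., 2018). A DFF learner supports each prediction by pointing to an earlier example. When it errs, the teacher supplies the correct label and a feature that separates the two examples. For instance, the learner may call a bird a crow because it resembles an earlier crow, and be told that it is a raven because its tail is wedge-shaped.

Teachers sometimes deviate from the protocol, and the rounds in which they do are called *exceptions*. In binary Online Learning, every nontrivial class of finite Littlestone dimension has an optimal deterministic mistake bound of $2k+o(k)$ with $k$ exceptions. We say that the *price* of an exception is 2.

Bar Oz, Lechner and Sabato (2025) showed that DFF behaves differently. The price is at most $d+1$ for every teacher class of DFF dimension $d$. It is at least $d-1$ for a class that they built from Shamir's secret-sharing scheme, while other classes of the same dimension behave like Online Learning. They left open what determines the tolerance of a given problem to exceptions, both in DFF and in interactive learning more generally.

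We show that the combinatorial structure of secret sharing accounts for the price in every such problem. To see how it enters, suppose that the learner has $q$ possible explanations. Suppose also that the feedback on any $t$ of them identifies the target, while the feedback on $t-1$ reveals nothing. An adversary can answer the $t-1$ most used explanations truthfully and treat the other rounds as exceptions. Each exception then buys $q/(q-t+1)$ rounds. A general adversary has much more freedom, since it can choose examples adaptively and place its exceptions in hindsight. We prove that this freedom is worth only $o(k)$ mistakes.

**Contributions.** We define the *panel dimension* of a teacher class with respect to an access structure (Section 4). It is the realizable mistake bound for learning from a panel of truthful teachers, each of whom is responsible for some of the learner's responses. For every protocol with finitely many responses, the price is determined by which panel dimensions are infinite, and equals the value of an explicit linear program (Theorem 6). In particular, with $q$ responses only finitely many prices are possible, however rich the feedback is (Corollary 7).

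We then extend the characterization to DFF with an arbitrary teacher class and a finite history (Theorem 9). We also show that every real number in $[2,d+1]$ is the price of a DFF problem of dimension $d$ when infinite histories are allowed (Theorem 11).

Lastly, we determine the limiting regret per round of randomized algorithms in both settings (Theorem 12). This gives a necessary and sufficient condition for no-regret learning. As an application, we compute the regret of a DFF problem of dimension 1 over $L$ rounds to be $(3-2\sqrt2+o(1))L$.

All of these results concern leading terms. Our bounds on the lower-order terms come from Ramsey theory and are very large.

## 2 Related work

DFF was introduced by Dasgupta et al. (2018) for a component model. Robust algorithms for that model were given by Dasgupta and Sabato (2020) and Sabato (2023). The closest work to ours is Bar Oz et al. (2025). We use their teacher classes, their notion of exception and their adaptive adversary, and our examples reuse their idea of placing Shamir (1979) shares inside features. Their bounds are worst-case over all classes of a given dimension, whereas ours hold class by class. Lechner et al. (2026) prove an $\Omega(dk)$ worst-case lower bound for learning via debate. Mistakes are not observed in that protocol, so it lies outside our setting.

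For Online Learning, the dependence on $k$ is well understood (Littlestone and Warmuth, 1994; Cesa-Bianchi et al., 1996; Ben-David et al., 2009; Filmus et al., 2023). For bandit feedback see Auer and Long (1999) and Filmus et al. (2024), and for the related search games with lies see Pelc (2002). A standard approach aggregates experts that guess the feedback they would have received. It is unavailable when the feedback depends on the response and ranges over an infinite set.

General access structures are due to Ito et al. (1987). We use a Ramsey theorem for chains in trees, of the kind proved by Milliken (1979) and applied to Littlestone trees by Fioravanti et al. (2024). Our tiling lemma is an online counterpart of the fact that repeatedly removing an unavoidable pattern tiles almost all of a large structure (see Burr et al., 1975). Its proof uses ranks that are stable at separated scales, an idea related to the irreducibility of Ghazi et al. (2021).

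## 3 Preliminaries

Write $[n]=\{1,\dots,n\}$, and $\Delta(F)$ for the distributions on a finite set $F$. We use $+$ and $-$ for multisets, and treat copies of an element as distinct.

In round $t$, the environment presents an example $x_t\in\mathcal X$ and the algorithm selects a *response* from a set $Z_t$. The environment selects an *outcome* from a finite set $\mathcal Y$ and returns feedback. The round leaves a *record*. Each teacher in a known, nonempty class $\mathcal T$ is either consistent with the record or not. We consider two kinds of protocols.

**Definition 1 (Finite-response protocol).** Here $Z_t=Z$ is a fixed finite set. A table $c:Z\times\mathcal Y\to\{0,1\}$ indicates mistakes, and every response is a mistake for some outcome. On response $z$ and outcome $y$, the feedback is any element $w$ of a nonempty set $W(z,y)$. The pair $(z,w)$ determines $c(z,y)$. The record is $(x,z,w)$.

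No restriction is placed on $\mathcal X$, on the sets $W(z,y)$, or on $\mathcal T$. With finitely many labels, the definition covers Online Learning, bandit feedback, and either of these with arbitrary side information.

**Definition 2 (DFF; Bar Oz et al., 2025).** Let $\mathcal Y$ be a set of at least two labels and let $\Phi$ be a nonempty set of Boolean features. A teacher is a pair $(\ell,\psi)$, where $\ell:\mathcal X\to\mathcal Y$. Whenever $\ell(x)\ne\ell(\hat x)$, the feature $\psi(x,\hat x)\in\Phi$ holds for $x$ and fails for $\hat x$. All teachers agree with a nonempty *history* $H\subseteq\mathcal X\times\mathcal Y$, which is finite unless stated otherwise.

The responses are $Z_t=H\cup[t-1]$, where $s\in[t-1]$ stands for $(x_s,y_s)$. The response $(\hat x,\hat y)$ predicts $\hat y$ with *explanation* $\hat x$. The feedback is the label $y$, together with some $\phi\in\Phi$ if $y\neq\hat y$. A teacher is consistent with the record $(x,\hat x,y,\phi)$ if $\ell(x)=y$ and, when a feature is given, $\psi(x,\hat x)=\phi$.

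Restricting the explanations to a fixed finite set turns DFF into a finite-response protocol.

For a multiset $S$ of records, let $\operatorname{exc}(S)$ be the minimum, over $T\in\mathcal T$, of the number of records in $S$ that are inconsistent with $T$. We call $S$ *consistent* if $\operatorname{exc}(S)=0$. Clearly,

$$\operatorname{exc}(S)+\operatorname{exc}(S')\le \operatorname{exc}(S+S')\le \operatorname{exc}(S)+|S'|.\tag{1}$$

Let $M_k$ be the optimal worst-case number of mistakes of a deterministic algorithm, over runs of any length with $\operatorname{exc}\le k$. In DFF, $M_0$ is the DFF dimension (Bar Oz et al., 2025). The *price of exceptions* is

$$\rho(\mathcal T)=\lim_{k\to\infty}M_k/k\in[1,\infty].$$

The existence of the limit will follow from our proofs.

A *mistake tree* is a complete tree in which each internal vertex at depth $t-1$ carries an example and has one outgoing edge for each $z\in Z_t$. The edge carries feedback that makes the round a mistake. Paths go from the root to a leaf unless stated otherwise. The following lemma is the usual argument of Littlestone (1988).

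**Lemma 3.** $M_k$ is the supremum of the heights of mistake trees that have $\operatorname{exc}\le k$ on every path.

*Proof.* The environment can follow any such tree. Conversely, suppose that the supremum is finite. Let $S$ be the sequence of mistake rounds so far. Let $h(S)$ be the largest height of a mistake tree continuing $S$ such that $\operatorname{exc}(S+P)\le k$ for every path $P$, with $h(S)=-1$ if $\operatorname{exc}(S)>k$.

Given $x$, some response guarantees that a mistake lowers $h$. Otherwise, placing the witnessing trees under a root labeled $x$ would give height $h(S)+1$. The algorithm plays this response and ignores correct rounds. ∎

## 4 The price of exceptions for finite-response protocols

Lemma 3 does not say how $M_k$ depends on $k$, and in its trees the exceptions may be placed differently on every path. We replace them with trees in which the response alone determines which teachers must agree with a round.

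**Definition 4 (Access structure).** An *access structure* on a finite set is a nonempty family $\Gamma$ of subsets, called *unauthorized*, that is closed under taking subsets. The *fractional threshold* of an access structure on $Z$ is

$$\theta(\Gamma)=\min\Big\{\sum_{z\in Z}u_z\;:\;u\ge0,\ \sum_{z\notin A}u_z\ge1\ \text{ for all }A\in\Gamma\Big\},$$

with $\theta(\Gamma)=\infty$ if $Z\in\Gamma$.

If $u$ is restricted to $\{0,1\}$, this program gives the size of the smallest authorized set. For the $t$-out-of-$q$ threshold structure, $\theta=q/(q-t+1)$.

**Definition 5 (Panel dimension).** A mistake tree is *$\Gamma$-shattered* if, for every path and every $A\in\Gamma$, the records on the path whose responses lie in $A$ are consistent. The *panel dimension* $\dim_\Gamma(\mathcal T)$ is the supremum of the heights of $\Gamma$-shattered trees.

Equivalently, consider a panel $(T_A)_{A\in\Gamma}$ of teachers, and require the feedback on response $z$ to agree with every $T_A$ such that $z\in A$. By Lemma 3, $\dim_\Gamma(\mathcal T)$ is the optimal *realizable* mistake bound for the class of all panels. For $\Gamma=2^Z$ it equals $M_0$.

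**Theorem 6.** For every finite-response protocol and every teacher class,

$$\rho(\mathcal T)=\max\{\theta(\Gamma):\dim_\Gamma(\mathcal T)=\infty\}.$$

More precisely, the following hold.

1. For all $\Gamma$ and $k\ge1$, we have $M_k\ge\min\{\dim_\Gamma(\mathcal T),\lfloor\theta(\Gamma)k\rfloor\}$.
2. Let $1\le\rho<\infty$ and $\varepsilon>0$. If $\dim_\Gamma(\mathcal T)\le d$ whenever $\theta(\Gamma)>\rho$, then $M_k\le(\rho+\varepsilon)k+C$ for all $k$, where $C$ depends only on $|Z|$, $d$ and $\varepsilon$.

The maximum is over a nonempty set, since $\Gamma=\{\emptyset\}$ always has infinite dimension. The theorem is proved in Appendix B. We sketch the upper bound here.

Call a set of rounds a *tile* if every teacher is inconsistent with at least about a $1/\rho$ fraction of it. A Ramsey argument shows that a deep tree with no tile on any path contains a deep $\Gamma$-shattered subtree with $\theta(\Gamma)>\rho$. Under the assumption of part 2, the learner can therefore force one tile. However, this tile may be a tiny fraction of the rounds spent on it. The online tiling lemma (Lemma 15) removes this loss: a player with finitely many moves who can force one tile can cover almost all rounds by disjoint tiles. By Eq. (1), the exceptions in disjoint tiles add up.

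**Example: Online Learning.** For binary labels, only two structures have $\theta>1$. One is $2^{\{0,1\}}$, whose dimension is the Littlestone dimension. The other is $\{\emptyset,\{0\},\{1\}\}$, with $\theta=2$. Its dimension is infinite as soon as two hypotheses disagree on some example. Thus, the familiar price of 2 is the fractional threshold of 2-out-of-2 secret sharing.

**Corollary 7.** The prices of protocols with $q$ responses are exactly the fractional thresholds of access structures on $q$ elements. If $M_0<\infty$, the price thus belongs to a finite set of rationals in $[1,q]$ that depends only on $q$.

*Proof.* By Theorem 6, every price is a fractional threshold. If $M_0<\infty$, then no $\Gamma$ of infinite dimension contains $Z$, so $u\equiv1$ is feasible.

Conversely, given $\Gamma$, take a single example, outcome and feedback value. For each $A\in\Gamma$, include a teacher that is consistent with exactly the responses in $A$. Then $\dim_{\Gamma'}=\infty$ if and only if $\Gamma'\subseteq\Gamma$, so the price is $\theta(\Gamma)$. ∎

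## 5 The price of exceptions for DFF

In DFF, a response can point to an earlier round, so its meaning depends on the run. We therefore group rounds into episodes within which pointers are allowed. The parties of the access structure become the positions inside an episode.

**Definition 8 (Episode trees).** An *episode* of length $m$ is a mistake tree of height $m$. Its paths are indexed by the *moves* $a\in Q_m=Z_1\times\dots\times Z_m$. An *episode tree* is a complete $Q_m$-ary tree with an episode at every internal vertex. The edge $a$ leaving a vertex carries the $m$ records on path $a$ of its episode, and the $i$-th of these has *position* $(a,i)$.

An access structure of *order $m$* is an access structure $\Gamma$ on $Q_m\times[m]$. An episode tree is *$\Gamma$-shattered* if, for every path and every $A\in\Gamma$, the records on the path with positions in $A$ are consistent. The supremum of the heights of such trees is $\dim_\Gamma(\mathcal T)$. Writing $\operatorname{miss}_A(a)=|\{i:(a,i)\notin A\}|$, we set

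$$\theta(\Gamma)=\min\Big\{m\sum_{a}u_a\;:\;u\ge0,\ \sum_a u_a\operatorname{miss}_A(a)\ge1\ \text{ for all }A\in\Gamma\Big\},$$

and $\theta(\Gamma)=\infty$ if the program is infeasible.

For $m=1$, these are Definitions 4 and 5 with $Z=Z_1$. Let $\rho_m(\mathcal T)$ be the largest $\theta(\Gamma)$ among the structures of order $m$ that have infinite dimension.

**Theorem 9.** For every DFF teacher class and finite history, $\rho(\mathcal T)=\inf_{m\ge1}\rho_m(\mathcal T)$.

Thus, a DFF problem has price at least $\rho$ if and only if, at every order, it shatters arbitrarily deep trees for some access structure of fractional threshold at least $\rho$. The proof is in Appendix B.

The infimum cannot be restricted to orders bounded in terms of the DFF dimension and the size of the history.

**Proposition 10.** For all $d\ge2$ and $m\ge1$, there is a DFF problem with $|H|=d+1$, DFF dimension at most $d$ and price at most 2, such that $\rho_{m'}\ge d+1$ for all $m'\le m$.

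Theorem 6 also lets us compute prices exactly. The next result shows how little the DFF dimension says about the price. It also shows that the conclusion of Corollary 7 fails with infinitely many responses.

**Theorem 11.** For every $d\ge1$ and every real $\rho\in[2,d+1]$, there is a DFF problem with a countable history, DFF dimension $d$ and price $\rho$. If $\rho>2$ is rational, the history can be taken to be finite.

Both results are proved in Appendix D.

## 6 Randomized algorithms and no-regret learning

We use the adaptive adversary of Bar Oz et al. (2025). Before each round, knowing the past, it fixes the example, the outcome, and the feedback for every possible response. The algorithm sees the example and draws a response. For $\lambda\ge0$, define

$$R_L^\lambda=\inf_{\text{algorithms}}\ \sup_{\text{adversaries}}\ \mathbb E\big[\#\text{mistakes}-\lambda\operatorname{exc}(\text{run})\big]$$

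over runs of $L$ rounds. An algorithm attaining this value makes at most $\lambda k+R_L^\lambda$ expected mistakes against every adversary limited to $k$ exceptions. The regret is $R_L^1$, and a no-regret algorithm exists when $R^1_L\le o(L)$.

Correct rounds now matter, so the trees must branch on outcomes as well. A *full episode* of length $m$ has an example at each internal vertex. At depth $t-1$ it has an edge for every $(z,y)\in Z_t\times\mathcal Y$, carrying feedback that is allowed for this pair. Its moves are the elements of $\widetilde Q_m=\prod_{t\le m}(Z_t\times\mathcal Y)$. A move $a$ determines the number $c(a)$ of mistakes on its path. In this section, structures of order $m$ and their dimensions are defined as in Definition 8, using full episodes.

For $f:\widetilde Q_m\to\mathbb R$, let $\operatorname{val}(f)$ be the value of the following finite zero-sum game. In each of $m$ rounds, the players choose $z_t$ and $y_t$ simultaneously, and both choices are revealed. At the end, the algorithm pays $f(a)$. Define

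$$v^\lambda(\Gamma)=\frac1m\max_{\pi\in\Delta(\Gamma)}\operatorname{val}\big(c-\lambda\,\mathbb E_{A\sim\pi}\operatorname{miss}_A\big).$$

This number does not depend on the teacher class. Let $v_m^\lambda(\mathcal T)$ be its maximum over the structures of order $m$ that have infinite dimension.

**Theorem 12.** For every teacher class and every $\lambda\ge0$,

$$\lim_{L\to\infty}\frac{R_L^\lambda}{L}=\begin{cases}v_1^\lambda(\mathcal T)&\text{for a finite-response protocol,}\\[2pt] \inf_{m}v_m^\lambda(\mathcal T)&\text{for DFF with a finite history.}\end{cases}$$

The proof is in Appendix C. In particular, a finite-response problem admits a no-regret algorithm if and only if $\dim_\Gamma(\mathcal T)<\infty$ for each of the finitely many $\Gamma$ of order 1 with $v^1(\Gamma)>0$. A DFF problem admits one if and only if, for every $\varepsilon>0$, there is an order at which all structures with $v^1(\Gamma)>\varepsilon$ have finite dimension.

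The following application is proved in Appendix D.

**Proposition 13.** There is a DFF problem with $|H|=2$ and DFF dimension 1 whose regret is $(3-2\sqrt2+o(1))L$.

## 7 Conclusion

One realizable dimension does not determine the tolerance of an interactive learning problem to exceptions, but the family of panel dimensions does. It gives the deterministic price and the limiting regret per round, for all finite-response protocols and for DFF with a finite history.

Two questions remain open. We do not know whether the error term in Theorem 6 is always $O(k^{1-\delta})$ for some $\delta>0$ that depends on the problem. We also do not know whether the price of a DFF problem with a finite history can be irrational.

## Appendix A. Extracting an access structure from a tree

All of our upper bounds follow from one statement about trees. Fix a finite set $Q$ of moves, an integer $m\ge1$, a finite set $G\subseteq\mathbb R$, and $\lambda\ge0$.

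An *edge* consists of $m$ records and a *stake* in $G$. A *node* $\nu$ is a list of edges $(\nu(a))_{a\in Q}$. Its *stake function* maps $a$ to the stake of $\nu(a)$. Given a nonempty set $\mathcal N$ of nodes, an *$\mathcal N$-tree* is a complete $Q$-ary tree whose internal vertices are labeled by arbitrary members of $\mathcal N$. A vertex labeled $\nu$ has outgoing edges $\nu(a)$. Positions, shattering and $\operatorname{miss}_A$ are as in Definition 8.

For a multiset $B$ of edges, define

$$\operatorname{gain}(B)=(\text{sum of the stakes in }B)-\lambda\operatorname{exc}(\text{records in }B).$$

By Eq. (1), $\operatorname{gain}(B+B')\le\operatorname{gain}(B)+\operatorname{gain}(B')$.

**Theorem 14.** For all $d\ge1$ and $\varepsilon\in(0,1]$, there is an $n_0$, depending only on $|Q|,m,G,\lambda,d,\varepsilon$, with the following property. Suppose that $n\ge n_0$, $v\in\mathbb R$, and some $\mathcal N$-tree of height $n$ has gain at least $vn$ on every path. Then there are an access structure $\Gamma$ on $Q\times[m]$, a distribution $\pi\in\Delta(\Gamma)$ and a function $g:Q\to G$ such that:

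1. some $\Gamma$-shattered $\mathcal N$-tree of height $d$ has stake function $g$ at every internal vertex;
2. $g(a)-\lambda\,\mathbb E_{A\sim\pi}\operatorname{miss}_A(a)\ge v-\varepsilon$ for every $a\in Q$.

The proof uses two lemmas.

### A.1 The online tiling lemma

**Lemma 15.** Fix any family of nonempty multisets of edges, called *tiles*. Suppose that every $\mathcal N$-tree of height $D$ has a path that contains a tile. Then for every $\delta\in(0,1]$ there is an $N$, depending only on $|Q|$, $D$ and $\delta$, such that every $\mathcal N$-tree of height $n$ has a path in which all but $\delta n+2N$ edges are covered by disjoint tiles.

*Proof.* Discard the tiles of size greater than $D$, which preserves the assumption. For a finite multiset $U$ of edges, set $r(U)=-1$ if $U$ contains a tile. Otherwise, let $r(U)$ be the largest height of an $\mathcal N$-tree such that $U+P$ contains no tile for every path $P$. Then $r(\emptyset)<D$, and:

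- (R1) If $U\subseteq U'$, then $r(U')\le r(U)$.
- (R2) If $j\ge0$ and some $\nu\in\mathcal N$ has $r(U+\nu(a))\ge j$ for all $a$, then $r(U)\ge j+1$.

Call $U$ *$(j,N)$-robust* if $r(U-V)<j$ for every $V\subseteq U$ with $|V|\le N$.

*Claim.* For all $0\le j\le D$ and $\delta\in(0,1]$, there is an $N=N(j,\delta)$ with the following property. If $U$ is $(j,N)$-robust, then every infinite $\mathcal N$-tree has a finite path $P$ from the root, and disjoint tiles in $U+P$ of total size $s\in[1,N]$, that leave at most $\delta s$ edges of $P$ uncovered.

We use induction on $j$. If $j=0$, then $U$ contains a tile. Take $N=D$ and the empty path.

For $j\ge1$, set

$$N'=N(j-1,\delta/2),\qquad s_0=\lceil 2(N'+1)/\delta\rceil,\qquad N=|Q|(s_0+N').$$

Let $U$ be $(j,N)$-robust. Call an edge $e$ *useful* if $r(U-V+e)<j-1$ for every $V\subseteq U$ with $|V|\le s_0+N'$.

Every node $\nu$ has a useful edge. Otherwise, for each $a$ there is a $V_a\subseteq U$ of size at most $s_0+N'$ with $r(U-V_a+\nu(a))\ge j-1$. The union $V$ of the $V_a$ has size at most $N$. By (R1), $r(U-V+\nu(a))\ge j-1$ for all $a$. By (R2), $r(U-V)\ge j$, contradicting robustness.

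We now walk down the tree. We maintain the uncovered part $U'$ of $U$, a buffer $F$ of uncovered useful edges of the walk, and the total size $s$ of the tiles chosen so far. Initially $U'=U$, $F=\emptyset$ and $s=0$. While $s<s_0$, repeat the following steps.

1. Follow useful edges, adding them to $F$, until $|F|=N'+1$.
2. Apply the induction hypothesis to $U'+F$ at the current vertex, and follow the resulting path segment.
3. Keep the resulting tiles and remove their elements from $U'$ and $F$. Abandon the uncovered edges of the segment from step 2.

Step 2 is valid because $U'+F$ is $(j-1,N')$-robust. Indeed, after at most $N'$ deletions some $e\in F$ remains, and at most $s+N'\le s_0+N'$ elements of $U$ are missing. Since $e$ is useful, (R1) gives a rank below $j-1$.

Each iteration increases $s$ by between 1 and $N'$. The process therefore ends with $s_0\le s\le s_0+N'\le N$. At most $\delta s/2$ edges were abandoned, and at most $N'+1\le\delta s/2$ remain in the buffer. This proves the claim.

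To prove the lemma, extend the given tree arbitrarily to an infinite $\mathcal N$-tree. The empty multiset is $(D,N)$-robust for $N=N(D,\delta)$. Apply the claim to it repeatedly, each time starting at the current vertex. This splits an infinite path into nonempty segments of length at most $2N$, each with at most a $\delta$ fraction uncovered. Truncating at depth $n$ loses at most one segment. ∎

### A.2 A Ramsey lemma for chains

A *subtree* of height $h$ is a set of internal vertices arranged as the internal vertices of a complete $Q$-ary tree of height $h$, such that the $a$-child of each vertex lies below its original edge $a$. With its original labels, it is again an $\mathcal N$-tree. The edges of each of its paths lie on one path of the original tree.

An *$s$-chain* is a sequence of internal vertices $w_1,\dots,w_s$ in which $w_{i+1}$ lies below some edge $a_i$ of $w_i$. We call $a_1,\dots,a_{s-1}$ its *directions*. The next lemma is known (Milliken, 1979; see Fioravanti et al., 2024, for the binary case). We include a proof for completeness.

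**Lemma 16.** For all $|Q|,s,\kappa,h$ there is an $n$ such that every $\kappa$-coloring of the $s$-chains of a complete $Q$-ary tree of height $n$ has a subtree of height $h$ in which the color of a chain depends only on its directions.

*Proof.* For $s=1$, let $h_l$ be the largest height of a subtree of color $l$. We show by induction on $n$ that $\sum_lh_l\ge n$, so that $n=\kappa h$ suffices. Suppose that the root has color $l$, and choose a child below which $h_l$ is smallest. Compared with the tree below this child, $h_l$ increases by at least 1 and no other value decreases.

For $s>1$, we first find a subtree of any prescribed height $h'$ in which the color of $(w_1,\dots,w_s)$ depends only on $w_1,\dots,w_{s-1}$ and $a_{s-1}$. Build it from the top, keeping a reservoir subtree for each pending branch. Take the root $w$ of a reservoir as the next vertex. For each $a$, color the reservoir's vertices $w'$ below edge $a$ of $w$ by the list of colors of the chains $(w_1,\dots,w_{s-2},w,w')$, where the $w_i$ range over the chosen ancestors of $w$. There are at most $\kappa^{2^{h'}}$ such lists. The case $s=1$ gives a monochromatic subtree, which becomes the reservoir of branch $a$. If $n$ is large enough, the reservoirs remain nonempty for $h'$ levels.

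Now color each $(s-1)$-chain of this subtree by the vector, indexed by $a\in Q$, of the colors of its extensions in direction $a$. Apply the induction hypothesis, with $h'$ chosen large enough. ∎

### A.3 Proof of Theorem 14

Let $K=\max_{\gamma\in G}|\gamma|+\lambda m$. If $v<-K$, take $\Gamma=\{\emptyset\}$ and repeat a single node. We thus assume $v\ge-K$.

Choose an integer $b$ such that for every $p\in\Delta(Q)$ there are positive integers $(n_a)$ with sum $b$ and $K\sum_a|p_a-n_a/b|\le\varepsilon/4$. Choose an integer $J\ge d$ with $d\,2^{m|Q|}\lambda m/J\le\varepsilon/4$.

By Lemma 16, there is a $D$ such that every $\mathcal N$-tree of height $D$ has a subtree of height $bJ$ with these properties:

- (H1) All internal vertices have the same stake function.
- (H2) For $d$ edges on a common path, with moves $a_1,\dots,a_d$ in this order, and for $A\subseteq Q\times[m]$, the consistency of their records with positions in $A$ depends only on $a_1,\dots,a_d$ and $A$.

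For (H1), use $s=1$. For (H2), use $s=d$, and color a chain by the set of pairs $(a_d,A)$ for which these records are consistent.

**A tree without tiles.** Call a nonempty multiset $B$ of edges a tile if $\operatorname{gain}(B)\le(v-\varepsilon/2)|B|$. Suppose that every $\mathcal N$-tree of height $D$ has a path containing a tile. Apply Lemma 15 to the given tree with $\delta=\varepsilon/(4(2K+1))$. A single edge has gain at most $K\le v-\varepsilon/2+2K+1$. By subadditivity, the resulting path has gain at most

$$(v-\varepsilon/2)n+(2K+1)(\delta n+2N)=vn-\varepsilon n/4+2N(2K+1).$$

For a suitable $n_0$, this is less than $vn$, which is a contradiction. Hence some $\mathcal N$-tree of height $D$ has no tile on any path. Pass to a subtree that satisfies (H1) and (H2), and let $g$ be its stake function. This subtree also has no tile on any path.

**The access structure.** Let $\Gamma$ consist of the sets $A$ for which the records in (H2) are consistent for every $(a_1,\dots,a_d)\in Q^d$. This family contains $\emptyset$ and is closed under subsets. The top $d$ levels of the subtree are $\Gamma$-shattered, which proves part 1.

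**The distribution.** Put $f_A(a)=g(a)-\lambda\operatorname{miss}_A(a)$, so that $|f_A|\le K$. Fix $p\in\Delta(Q)$ and the corresponding $(n_a)$. Consider a path $P$ of the subtree made of $J$ consecutive blocks, each of which uses every move $a$ exactly $n_a$ times. Let $T$ be a teacher that attains $\operatorname{exc}(P)$.

In block $j$, select for each move $a$ an occurrence on which $T$ has the fewest inconsistent records. Let $A_j$ be the set of positions at which $T$ is consistent with the selected occurrences. Then $T$ is inconsistent with at least $\sum_an_a\operatorname{miss}_{A_j}(a)$ records in block $j$. Therefore,

$$\operatorname{gain}(P)\le\sum_{j=1}^J\sum_an_af_{A_j}(a).$$

No set $A\notin\Gamma$ equals $A_j$ in $d$ different blocks. Otherwise, let $(a_1,\dots,a_d)$ witness that $A\notin\Gamma$, and take the selected occurrence of $a_l$ from the $l$-th of these blocks. The teacher $T$ is consistent with the records of these edges that have positions in $A$, contradicting (H2).

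Thus, at most $d\,2^{m|Q|}$ blocks have $A_j\notin\Gamma$. Any two of the functions $f_A$ differ by at most $\lambda m$. Since $P$ is not a tile,

$$v-\frac\varepsilon2<\frac{\operatorname{gain}(P)}{bJ}\le\max_{A\in\Gamma}\sum_a\frac{n_a}{b}f_A(a)+\frac\varepsilon4\le\max_{A\in\Gamma}\sum_ap_af_A(a)+\frac\varepsilon2.$$

This holds for every $p$. The minimax theorem gives $\pi\in\Delta(\Gamma)$ with $\mathbb E_{A\sim\pi}f_A(a)\ge v-\varepsilon$ for all $a$, which is part 2. ∎

## Appendix B. Proofs of Theorems 6 and 9: the deterministic price

**Lemma 17.** Let $1\le\rho<\infty$ and $\varepsilon>0$. Suppose that $\dim_\Gamma(\mathcal T)\le d$ for every $\Gamma$ of order $m$ with $\theta(\Gamma)>\rho$. Then every episode tree of height $n$ with $\operatorname{exc}\le k$ on all paths satisfies $mn\le(\rho+\varepsilon)k+C$, where $C$ depends only on $m,|Q_m|,d,\varepsilon$.

*Proof.* Write $q=|Q_m|$. If $\theta(\Gamma)$ is finite, then $u\equiv1$ is feasible and $\theta(\Gamma)\le mq$. We may therefore assume $\rho\le mq$. Choose $\eta\in(0,1/q)$, depending only on $m,q,\varepsilon$, such that $\rho/(1-q\eta)\le\rho+\varepsilon$.

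Apply Theorem 14 with all episodes as nodes, $G=\{0\}$, $\lambda=1$, $v=-k/n$, height $d+1$ and accuracy $\eta$. If $n<n_0$, the bound holds with $C=mn_0$. Otherwise we obtain $\Gamma$ and $\pi$ with $\dim_\Gamma(\mathcal T)>d$ and

$$\mathbb E_{A\sim\pi}\operatorname{miss}_A(a)\le k/n+\eta\quad\text{for all }a.$$

By assumption, $\theta(\Gamma)\le\rho$. Let $u$ be an optimal solution of its program. Averaging the constraints over $\pi$ gives

$$1\le\sum_au_a(k/n+\eta)\le\frac{\rho}{m}(k/n+\eta).$$

Hence $mn\le\rho k+q\eta\,mn$, and so $mn\le(\rho+\varepsilon)k$. ∎

*Proof of Theorem 6.* For part 1, take a $\Gamma$-shattered tree of height $n\le\theta(\Gamma)k$. Fix a path that uses each response $z$ exactly $n_z$ times, and let $e=\min_{A\in\Gamma}\sum_{z\notin A}n_z$. By shattering, the path has $\operatorname{exc}\le e$. If $e>0$, then $(n_z/e)_z$ is feasible in Definition 4. Thus $\theta(\Gamma)\le n/e$, which gives $e\le k$. Part 1 now follows from Lemma 3.

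Part 2 follows from Lemma 3 and Lemma 17 with $m=1$. There are finitely many structures on $Z$, so a single $d$ bounds all of the finite dimensions. The two parts therefore give the formula for $\rho(\mathcal T)$. ∎

*Proof of Theorem 9.* Fix $m$ with $\rho_m<\infty$. Take a mistake tree of height $n$ with $\operatorname{exc}\le k$ on every path. Divide it into layers of $m$ levels, and keep only the edges whose explanations come from $H$ or from the same layer. This gives an episode tree of height $\lfloor n/m\rfloor$ with $\operatorname{exc}\le k$ on every path.

There are finitely many structures of order $m$, so Lemma 17 applies with $\rho=\rho_m$. Together with Lemma 3, it gives $\limsup_kM_k/k\le\rho_m$.

Conversely, suppose that $M_k<\infty$, and let $m=M_k+1$. Let $\Gamma$ have order $m$ and infinite dimension. By Lemma 3, the root episode of a $\Gamma$-shattered tree has a path $a$ with $\operatorname{exc}\ge k+1$. Hence $\operatorname{miss}_A(a)\ge k+1$ for every $A\in\Gamma$, and placing weight $1/(k+1)$ on $a$ is feasible. It follows that

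$$\inf_m\rho_m\le\frac{M_k+1}{k+1}.$$

This inequality is trivial if $M_k=\infty$. Letting $k\to\infty$ completes the proof. ∎

## Appendix C. Proof of Theorem 12: the regret of randomized algorithms

For a full episode $\nu$, write $\nu(a)$ for the records on path $a$. We use throughout that $\operatorname{val}$ is monotone, and that $\operatorname{val}(f+\gamma)=\operatorname{val}(f)+\gamma$ for a constant $\gamma$.

**Lemma 18.** Let $F$ be a bounded function of multisets of $m$ records. Over $m$ rounds, the minimax expectation of $\#\text{mistakes}+F(\text{records})$ equals

$$\sup_\nu\ \operatorname{val}\big(a\mapsto c(a)+F(\nu(a))\big),$$

where $\nu$ ranges over full episodes of length $m$. Some algorithm attains this value.

*Proof.* For an observed history $\sigma$ of $m$ rounds, let $U(\sigma)$ be the value of $F$ on its records. For shorter histories, define

$$U(\sigma)=\sup_x\min_p\max_y\sum_zp_z\Big(c_\sigma(z,y)+\sup_wU(\sigma,x,z,w)\Big).$$

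Here $p$ is a distribution on the available responses, $c_\sigma$ indicates a mistake, and $w$ ranges over the feedback allowed for $(z,y)$. By backward induction, playing the minimizing $p$ for the observed example guarantees $U(\emptyset)$.

The value of a full episode obeys the same recursion, with $x$ and $w$ fixed at each vertex and edge. It is therefore at most $U(\emptyset)$, and it approaches $U(\emptyset)$ when near-maximizers are chosen. The adversary secures the value of any episode by following it and drawing the outcomes from an optimal strategy. ∎

**Upper bound.** Fix $m$. For a multiset $S$ of records, define

$$V_0(S)=-\lambda\operatorname{exc}(S),\qquad V_j(S)=\sup_\nu\operatorname{val}\big(a\mapsto c(a)+V_{j-1}(S+\nu(a))\big).$$

Running the algorithm of Lemma 18 in $n$ successive episodes gives $R^\lambda_{nm}\le V_n(\emptyset)$. This is legal in DFF, since every explanation comes from $H$ or from the current episode.

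By Eq. (1) and induction on $j$, we have $V_j(S)-\lambda|B|\le V_j(S+B)\le V_j(S)$ for every multiset $B$ of records. Consequently, for all $j\ge1$, $S$, $\nu$ and $a$,

$$-\lambda m\le V_j(S)-V_{j-1}(S+\nu(a))\le(1+\lambda)m.\tag{2}$$

Fix $\eta\in(0,1]$, and build a tree of height $n$ from the top. At a vertex with $j$ levels remaining and accumulated records $S$, choose an episode $\nu$ that is within $\eta$ of the supremum defining $V_j(S)$. Let the stake $g(a)$ be the middle expression of Eq. (2), rounded up to a multiple of $\eta$. The stakes then lie in a finite set that does not depend on $n$, and

$$\operatorname{val}(c-g)\ge-2\eta.\tag{3}$$

Along any path $P$, the unrounded stakes telescope to $V_n(\emptyset)+\lambda\operatorname{exc}(P)$. Thus, every path has gain at least $V_n(\emptyset)$.

Let $\mathcal N$ be the set of nodes used in this tree, and let $d\ge1$ exceed every finite dimension of a structure of order $m$. For large $n$, Theorem 14 gives a structure $\Gamma$ of infinite dimension, a distribution $\pi$, and a stake function $g$ satisfying Eq. (3), such that

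$$g-\lambda\,\mathbb E_{A\sim\pi}\operatorname{miss}_A\ge V_n(\emptyset)/n-\eta.$$

Adding $c-g$ to both sides and taking values gives $m\,v^\lambda(\Gamma)\ge V_n(\emptyset)/n-3\eta$. An incomplete final episode adds at most $m$ to the bound on $R^\lambda_L$. Since $\eta$ is arbitrary,

$$\limsup_{L\to\infty}R_L^\lambda/L\le v_m^\lambda(\mathcal T)\quad\text{for every }m.\tag{4}$$

**Lower bound for finite-response protocols.** Let $\Gamma$ and $\pi$ attain $v_1^\lambda(\mathcal T)$. The adversary follows a $\Gamma$-shattered tree of height $L$. It draws outcomes independently from its optimal strategy in the matrix game $c-\lambda\,\mathbb E_{A\sim\pi}\operatorname{miss}_A$. On every path $(a_t)_{t\le L}$, shattering gives

$$\operatorname{exc}\le\sum_t\mathbb E_{A\sim\pi}\operatorname{miss}_A(a_t).$$

Hence $R_L^\lambda\ge L\,v_1^\lambda(\mathcal T)$.

**Lower bound for DFF.** Let $\Gamma$ have order $L$ and infinite dimension, and let $\nu$ be the root episode of a $\Gamma$-shattered tree. Then $\operatorname{exc}(\nu(a))\le\operatorname{miss}_A(a)$ for all $a$ and all $A\in\Gamma$. Lemma 18 with $F=-\lambda\operatorname{exc}$ gives $R_L^\lambda\ge L\,v^\lambda(\Gamma)$. Thus $R^\lambda_L/L\ge\inf_mv_m^\lambda(\mathcal T)$.

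Together with Eq. (4), these bounds prove the theorem. ∎

## Appendix D. Proofs for the DFF constructions

### D.1 The teacher class

Take a finite or countable family of pairs $(t_j,q_j)$ with $1\le t_j\le q_j$. The domain is the disjoint union of $\mathbb N=\{1,2,\dots\}$, tokens $\{s_r:r\in\mathbb Q\}$, an example $z_0$, and examples $z_{j,i}$ for $i\in[q_j]$. The history labels $z_0$ by 0 and every $z_{j,i}$ by 1. All Boolean features are available. We write $\mathbb I[x]$ and $\mathbb I[x,x']$ for the indicators of $\{x\}$ and $\{x,x'\}$.

A teacher is specified by a finite set $F\subseteq\mathbb N$ and rational polynomials $P_j$ of degree less than $t_j$, with $P_j(0)=\sum_{x\in F}2^x$. It labels $F$ and all the $z_{j,i}$ by 1, and everything else by 0. Its features are

$$\psi(x,z_{j,i})=\mathbb I[x,s_{P_j(i)}]\quad\text{for }x\in\mathbb N,$$

and $\psi(x,\hat x)=\mathbb I[x]$ in all other cases. By interpolation, any $t_j$ values of $P_j$ determine $F$, while any $t_j-1$ values at nonzero points are compatible with every $F$. Let $T_0$ be the teacher with $F=\emptyset$ and all polynomials zero.

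### D.2 Proof of Theorem 11

Write $\sigma_j=q_j/(q_j-t_j+1)$. Let $t_1=q_1=d$, and choose the other pairs so that $t_j\ge d$ and $\inf_j\sigma_j=\rho-1$. This is possible because any rational $a/b>1$ is obtained from $q=da$ and $t=d(a-b)+1$. If $\rho>2$ is rational, two pairs suffice.

**Upper bounds.** Restrict the explanations to $z_0,z_{j,1},\dots,z_{j,q_j}$ for a single $j$. We claim that $\dim_\Gamma\le t_j$ if some $A\in\Gamma$ contains $z_0$ and $t_j$ of the $z_{j,i}$.

Suppose that a $\Gamma$-shattered tree has height $t_j+1$. At every internal vertex, one response in $A$ receives label 1 and another receives label 0. The example there must thus belong to $\mathbb N$. Follow $t_j$ distinct responses $z_{j,i}\in A$. Their records determine $F$, so one of the two labels at the next vertex is inconsistent with them. This proves the claim.

Taking $j=1$ and the structure of all subsets shows that $M_0\le d$. Moreover, in a structure of infinite dimension, every set omits $z_0$ or omits at least $q_j-t_j+1$ of the $z_{j,i}$. Weight 1 on $z_0$ and weight $1/(q_j-t_j+1)$ on each $z_{j,i}$ is therefore feasible. By Theorem 6, $\limsup_k M_k/k\le1+\sigma_j$ for every $j$, and hence $\limsup_k M_k/k\le\rho$.

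**Lower bounds.** Consider any DFF algorithm. In round $t$, present $t\in\mathbb N$, give the label opposite to the prediction, and give the feature of $T_0$. Suppose that $n_1$ of the first $n$ labels are 1. Then $T_0$ is inconsistent with exactly $n_1$ records.

Define a second teacher $T_1$ by letting $F$ be the set of presented examples that were labeled 1, and choosing each $P_j$ to vanish at the $t_j-1$ most used indices $i$. It is inconsistent with at most a $1/\sigma_j$ fraction of the rounds whose explanation is some $z_{j,i}$, for each $j$, and with no other round. Therefore,

$$\operatorname{exc}\le\min\Big\{n_1,\frac{n-n_1}{\rho-1}\Big\}\le\frac n\rho,\tag{5}$$

and $M_k\ge\lfloor\rho k\rfloor$.

Finally, take $n=d$. Either $n_1=0$ and $T_0$ is consistent, or at most $d-1$ of the $z_{j,i}$ were used and $T_1$ is consistent. Thus $M_0\ge d$. ∎

### D.3 Proof of Proposition 10

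Use the single pair $t_1=q_1=d$. In addition, let each teacher have a polynomial $P'_{\hat x}$ of degree less than $m$ for every $\hat x\in\mathbb N$, with the same constant term as $P_1$. For $x,\hat x\in\mathbb N$, redefine $\psi(x,\hat x)=\mathbb I[x,s_{P'_{\hat x}(x)}]$. The bound $M_0\le d$ is unaffected.

With episodes of length $m'\le m$, the adversary of Section D.2 sees each $\hat x\in\mathbb N$ used as an explanation at most $m-1$ times. We can therefore choose each $P'_{\hat x}$ of $T_1$ to vanish at all of its queried points. Eq. (5) still holds with $\rho=d+1$, on episode trees of every height. By Lemma 17, $\rho_{m'}\ge d+1$.

For the upper bound on the price, predict the known label outside $\mathbb N$, and predict 0 on $\mathbb N$ until the first mistake on some $\hat x\in\mathbb N$. All earlier mistakes are inconsistent with every teacher. From then on, use only the two responses $(z_0,0)$ and $(\hat x,1)$.

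This two-response protocol has a realizable mistake bound of at most $m$. Indeed, in a tree whose paths are all consistent, the examples along a path are distinct elements of $\mathbb N$. Thus $m$ uses of $\hat x$ determine $F$, and no further internal vertex is possible. Every finite fractional threshold on two elements is at most 2, so part 2 of Theorem 6 applies with $\rho=2$, uniformly in $\hat x$. The price is therefore at most 2. ∎

### D.4 Proof of Proposition 13

Use the class of Section D.1 with the single pair $t_1=q_1=1$, and write $z_1=z_{1,1}$. By Section D.2, its DFF dimension is 1.

For the upper bound, restrict the explanations to $\{z_0,z_1\}$. Suppose that $A\in\Gamma$ contains $(z_1,0)$ and a pair with outcome 1. The argument of Section D.2 then gives $\dim_\Gamma\le1$. Hence, in a structure of infinite dimension, every set is contained in one of

$$A_0=\{(z_0,0),(z_1,0)\},\qquad A_1=\{(z_0,0),(z_0,1),(z_1,1)\}.$$

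By monotonicity of $\operatorname{val}$, it suffices to consider $\pi$ with weight $\beta$ on $A_0$ and $1-\beta$ on $A_1$. If outcome 1 has probability $\alpha$, then response $z_0$ pays $\alpha(1-\beta)$ and response $z_1$ pays $\beta(1-2\alpha)$. By Theorem 12, the limiting regret per round is at most

$$\max_{\alpha,\beta\in[0,1]}\min\{\alpha(1-\beta),\,\beta(1-2\alpha)\}=\max_{0\le\alpha\le1/2}\frac{\alpha(1-2\alpha)}{1-\alpha}=3-2\sqrt2.$$

The maximum is attained at $\alpha=1-1/\sqrt2$ and $\beta=\sqrt2-1$.

For the lower bound against unrestricted DFF algorithms, fix these values. Present fresh examples from $\mathbb N$, label each by 1 independently with probability $\alpha$, and give the features of $T_0$. The teacher $T_0$ fails only on rounds with label 1. The teacher whose labeling matches the given labels fails only on mistakes with explanation $z_1$.

Bound $\operatorname{exc}$ by the average of these two counts, with weights $\beta$ and $1-\beta$. Each prediction of 0 then contributes at least $\alpha(1-\beta)$ to the expected regret, and each prediction of 1 contributes at least $\beta(1-2\alpha)$. Both quantities equal $3-2\sqrt2$. ∎
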